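\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,fullpage,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof:~}}{\hfill$\diamondsuit$\par\medskip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Ent}{Ent}

\title{Exact $L_p$-stability analysis of linear positive systems with prescribed, almost order-preserving delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbounded delays can destroy the $L_p$-stability of a linear positive system, $1\le p<\infty$, while leaving it asymptotically stable. The available small-gain tests only see a bound on the rate of the delays. We ask which individual delays actually cause this loss. We give the answer for the delays that preserve the order of time up to a bounded error and spend a uniformly bounded time in each unit interval of the past. They include all bounded delays and all those with $\dot h\le\eta<1$. For retarded systems with such delays and a stable undelayed part, $L_p$-stability depends on the system only through its static gains, and is unaffected by bounded changes in the delays. With one delay, it holds if and only if $A_0+\kappa^{1/p}A_1$ is Hurwitz stable, where $\kappa$ is an explicit growth rate attached to the delay. For a scalar system with two particular unbounded sawtooth delays, the margin is given by the $L^q$-dimension of a Bernoulli convolution. With equal gains, this pair is harmless for every rational asymptotic slope $\eta\le1/2$, but not for $\eta=(3-\sqrt5)/2$. Any rate bound larger than one allows a delay for which the static gain no longer decides stability. Exact conditions are also given for coupled differential-difference and neutral systems with one delay that is bounded away from zero and satisfies $\dot h\le\eta<1$.
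\end{abstract}

\section{Introduction}

Linear positive systems \cite{Farina} tolerate delays remarkably well. If $A_0$ is Metzler and $A_1,\ldots,A_N$ are nonnegative, then the system
\begin{equation}\label{eq:ret}
\dot x(t)=A_0x(t)+\sum_{i=1}^NA_ix(t-h_i(t))+u(t)
\end{equation}
is asymptotically stable, and $L_\infty$-stable, exactly when $\sum_{i=0}^NA_i$ is Hurwitz stable. This holds for constant delays \cite{Haddad}, for bounded delays \cite{AitRami}, and for unbounded delays such that $t-h_i(t)\to\infty$ \cite{Feyz,ShenLam}. Briat \cite{Briat} derived these facts, and their analogues for other classes of delay systems, from small-gain theorems that involve only a static gain. He also pointed out that finite values of $p$ behave differently. For $N=1$, $\dot h\le\eta<1$ and $p\in\{1,2\}$, the small-gain condition for $L_p$-stability is
\begin{equation}\label{eq:sg}
\rho(A_1A_0^{-1})<(1-\eta)^{1/p};
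\end{equation}
see also \cite{Briat13}. This condition treats all delays with the same rate bound alike. Here we fix the delays and ask: \emph{which delays really destroy $L_p$-stability, and does the static gain still decide the matter?}

To the best of our knowledge, only special cases and sufficient conditions are available. When the memory fades exponentially, Bohl--Perron theorems reduce input-output stability to exponential stability; see e.g.\ \cite{Braverman}. For $h(t)=\eta t$, the power-law decay found by Kato and McLeod \cite{Kato} shows that a loss does occur. Upper bounds on decay rates under unbounded delays are given in \cite{Feyz}. For difference equations with one given delay, Mazanti and Mesquita \cite{Mazanti} prove convergence in $L_p$ under a one-step condition analogous to \eqref{eq:sg}.

Statements (i)--(iii) below concern the admissible delays of Definition~\ref{def:adm}, and $1\le p<\infty$ throughout.
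\begin{enumerate}[(i)]
\item When $A_0$ is Hurwitz stable, the $L_p$-stability of \eqref{eq:ret} is determined by the static gains $-A_iA_0^{-1}$ and by the values of the delays at integer times. Bounded changes in the delays, however fast, have no effect (Theorem~\ref{th:ret}).
\item A single delay acts on all positive systems, and for all $p$, through one number $\kappa(h)$. Replacing $1-\eta$ by $1/\kappa(h)$ in \eqref{eq:sg} makes the condition necessary and sufficient (Theorem~\ref{th:one}).
\item Two delays interact. For a pair of unbounded sawtooth delays in a scalar system, the exact margin is a function of the $L^q$-dimension of a Bernoulli convolution. With equal gains it is neither continuous nor monotone in the slope (Theorem~\ref{th:two} and Corollary~\ref{cor:arith}).
\item The static gain decides stability for all delays of rate at most one with $t-h(t)\to\infty$. This fails for every larger rate bound (Remark~\ref{rem:H2} and Theorem~\ref{th:sharp}).
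\item For coupled differential-difference and neutral systems with one delay, bounded away from zero and of rate at most $\eta<1$, two numbers attached to the delay suffice (Theorem~\ref{th:neutral}).
\end{enumerate}

The main tool is the $p$-variation of Wiener and Young \cite{Young}. An order-preserving delay does not increase it, whatever its rate, and it controls the $L_p$-error made when a system is replaced by its static gain. These two facts lead to a two-norm inequality of the kind used by Lasota and Yorke \cite{LY}. The explicit values in (iii) rest on theorems of Shmerkin \cite{Shmerkin} and Garsia \cite{Garsia}.

Related operators have been studied in other contexts. Antonevich \cite{Antonevich} gives variational principles for the spectral radii of positive sums of weighted shifts. The archetypal equation \cite{BDM} links pantograph equations and Bernoulli convolutions. Zhuravlev and Rossovskii \cite{ZR} found that the spectral radius of a difference of two affine substitutions depends on the arithmetic of their ratio. That effect comes from cancellations of signs, which cannot occur here.

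\medskip\noindent\textbf{Outline.} Section~\ref{sec:prel} sets up the problem and Section~\ref{sec:gen} proves the general criterion. Section~\ref{sec:ret} deals with the system \eqref{eq:ret}, and Section~\ref{sec:neutral} with coupled differential-difference and neutral systems.

\medskip\noindent\textbf{Notations.} We fix $p\in[1,\infty)$. Signals are Borel functions on $\mathbb R$ and sequences are indexed by $\mathbb Z$. Both vanish for negative arguments. We write $\|\cdot\|_p$ for the vector $p$-norm and for the $L_p$- and $\ell_p$-norms built on it, $\|\cdot\|$ for the induced norms, and $\rho(K)=\lim_k\|K^k\|^{1/k}$. Inequalities, suprema and absolute values are componentwise. The Lebesgue measure of a set $I$ is $|I|$, and $\tau^{-k}(I)$ is its preimage under the $k$-th iterate of $\tau$. The sampler and the hold are $(Jf)(j)=f(j)$ and $(Hv)(t)=v(\lfloor t\rfloor)$. Thus $H:\ell_p\to L_p$ is an isometry and $JH=I$. The letter $c$ stands for constants that may change from line to line.

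\section{Preliminaries}\label{sec:prel}

\subsection{System definition}

A delay is a Borel function $h:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, extended by $h(0)$ to negative times. We associate with it $\tau(t)=t-h(t)$ and $Tf=f\circ\tau$. It has \emph{rate at most} $\eta\ge0$ if $h(t)-h(s)\le\eta(t-s)$ for all $s\le t$. Downward jumps are allowed.

\begin{definition}\label{def:adm}
A delay is admissible if
\begin{enumerate}
\item[(H1)] there is an integer $d\ge0$ such that $\tau(t)\ge\tau(s)-d$ for all $s\le t$, and
\item[(H2)] $\Lambda(\tau):=\sup_{j\in\mathbb Z}|\tau^{-1}[j,j+1)|$ is finite.
\end{enumerate}
\end{definition}

Condition (H1) with $d=0$ means that the rate is at most one. If the rate is at most $\eta<1$, then $|\tau^{-1}(I)|\le|I|/(1-\eta)$ for every interval $I$. In that case $h$ is admissible and $\|T\|\le(1-\eta)^{-1/p}$ on $L_p$. A delay at bounded distance from an admissible one is admissible. In particular, all bounded delays are admissible.

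We study the interconnection
\begin{equation}\label{eq:lft}
\dot x=Ax+Ew,\qquad z=Cx+Fw,\qquad w=\Delta z+u,\qquad x(0)=0,
\end{equation}
where $\Delta=\diag(T_i)$ applies a delay $h_i$ to the $i$-th component of $z$. The delays need not be distinct.

\begin{assumption}\label{ass}
The matrix $A$ is Metzler and Hurwitz stable, $E,C,F$ are nonnegative, and the delays are admissible. If $F\ne0$, the delays are also bounded away from zero and have rate at most some $\eta<1$.
\end{assumption}

Let $\Sigma_0$ be the convolution with the nonnegative kernel $Ce^{At}E$. The map $w\mapsto z$ and its static gain are
\[
\Sigma=\Sigma_0+F,\qquad G=F-CA^{-1}E\ge0.
\]
On each space $L_p[0,t]$, the operator $\Delta\Sigma$ is a Volterra operator with bounded kernel if $F=0$, and it is nilpotent if $F\neq0$. Hence \eqref{eq:lft} has the unique solution $w=\sum_{k\ge0}(\Delta\Sigma)^ku$. We call \eqref{eq:lft} \emph{$L_p$-stable} if $u\mapsto w$ is bounded on $L_p$. The next fact is standard.

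\begin{lemma}\label{lem:pos}
Let $K$ be a bounded positive operator on $L_p$ such that $Zu=\sum_{k\ge0}K^ku$ converges in every $L_p[0,t]$ for all $u\in L_p$. Then $Z$ is bounded on $L_p$ if and only if $\rho(K)<1$.
\end{lemma}
\begin{proof}
If $Z$ is bounded, then $0\le(k+1)K^k\le(I+\cdots+K^k)^2\le Z^2$. So $\|K^k\|<1$ for large $k$. The converse is the Neumann series.
\end{proof}

\subsection{Norms and variations}

The $p$-variation of a scalar signal is
\[
V(f)=\sup_{n,\ t_0\le\cdots\le t_n}\Big(\sum_{l=1}^n|f(t_l)-f(t_{l-1})|^p\Big)^{1/p}.
\]
A function of finite $p$-variation is bounded and has one-sided limits, so it is Borel. For a vector signal, $V(f)$ is the vector of the variations of its components. We set
\[
[f]=\|V(f)\|_p,\qquad \|f\|_X=\|f\|_p+[f],
\]
and let $X$ be the space of everywhere defined signals with $\|f\|_X<\infty$. Given an integer $d\ge0$, we also set
\[
f^*(j)=\sup_{[j,j+1)}|f|,\qquad (M^+f)(t)=\sup_{[t-d,t]}f,\qquad (M^-f)(t)=\inf_{[t-d,t]}f .
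\]

\begin{lemma}\label{lem:var}
Let $f\in X$ and $v\in\ell_p$ be scalar.
\begin{enumerate}[(i)]
\item $V(Hv)\le2\|v\|_p$ and $\|f^*\|_p\le\|f\|_X$.
\item If $\sigma$ is nondecreasing and $\sigma(t)\le t$, then $V(f\circ\sigma)\le V(f)$ and $\|f\circ\sigma\|_p\le\Lambda(\sigma)^{1/p}\|f\|_X$.
\item If $\Phi\in\{HJ,M^+,M^-\}$, then $V(\Phi f)\le V(f)$ and $\|\Phi f-f\|_p\le(d+1)V(f)$.
\item If $g\ge0$ is a signal with finite integral $\gamma$, then $V(g*f)\le\gamma V(f)$ and
\[
\|g*f-\gamma f\|_p\le V(f)\int_0^\infty s^{1/p}g(s)\,ds.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $o_j$ be the oscillation of $f$ on $[j,j+1]$. Then $\|o\|_p\le V(f)$.

(i) To compute $V(Hv)$ it is enough to take at most one point in each interval $[j,j+1)$, and Minkowski's inequality gives the bound. The second bound follows from $f^*(j)\le\inf_{[j,j+1)}|f|+o_j$.

(ii) The map $\sigma$ sends nondecreasing sequences to nondecreasing sequences. Moreover, $\|f\circ\sigma\|_p^p\le\Lambda(\sigma)\|f^*\|_p^p$.

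(iii) The bound on $V(HJf)$ is (ii) with $\sigma=\lfloor\cdot\rfloor$. For $M^+$, fix $t_0\le\cdots\le t_n$ and a finite set $Y$ that meets each window $[t_l-d,t_l]$. Let $y_l$ be the leftmost maximizer of $f$ on $Y\cap[t_l-d,t_l]$. If $y_{l+1}<y_l$, then both points lie in both windows. This gives $f(y_{l+1})\ge f(y_l)$, contrary to the choice of $y_l$. Hence $(y_l)$ is nondecreasing and $\sum_l|f(y_l)-f(y_{l-1})|^p\le V(f)^p$. A suitable $Y$ makes all the $f(y_l)$ arbitrarily close to $(M^+f)(t_l)$, so $V(M^+f)\le V(f)$. The same holds for $M^-f=-M^+(-f)$. Finally, $|\Phi f-f|\le o_{j-d}+\cdots+o_j$ on $[j,j+1)$.

(iv) For $s>0$,
\[
\int_{\mathbb R}|f(t)-f(t-s)|^pdt=\int_0^s\sum_{j\in\mathbb Z}|f(t+js)-f(t+js-s)|^pdt\le sV(f)^p .
\]
Both claims now follow from Minkowski's integral inequality.
\end{proof}

\section{Exact stability results for positive systems interconnected with prescribed delays}\label{sec:gen}

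Assumption~\ref{ass} is in force in this section. We compare the loop $\Delta\Sigma$ with the static loop $\Delta G$ and with its sampled version $\Gamma=J\Delta HG$, which is given by
\[
(\Gamma v)_i(j)=(Gv)_i\big(\lfloor j-h_i(j)\rfloor\big).
\]

\subsection{A comparison result}

Fix an integer $d$ and nondecreasing functions $\bar\tau_i$ such that
\begin{equation}\label{eq:env}
\bar\tau_i(t)-d\le\tau_i(t)\le\bar\tau_i(t)\le t.
\end{equation}
By (H1), $\bar\tau_i(t)=\sup_{s\le t}\tau_i(s)$ is a possible choice. By (H2), $\Lambda(\bar\tau_i)$ is finite, which forces $\bar\tau_i(t)\to\infty$. Let $\bar\Delta$ be the corresponding diagonal delay operator and put $S=\bar\Delta G$. By Lemma~\ref{lem:var}(ii), $\bar\Delta$ and $S$ are bounded on $X$, and $V(Sf)\le GV(f)$. We write $\|\cdot\|_X$ also for the operator norm on $X$, and we set $r=\lim_k\|S^k\|_X^{1/k}$. From \eqref{eq:env},
\begin{equation}\label{eq:sand}
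\bar\Delta M^-f\le\Delta f\le\bar\Delta M^+f .
\end{equation}

\begin{proposition}\label{prop:comp}
Let $K$ be any of the operators $\Delta\Sigma$, $\Delta G$ and $HJ\Delta HJG$. Let $\nu_k$ be the norm of $K^kH:\ell_p\to L_p$. Then $\nu_k$ is finite, and
\[
\nu_k\ge r^k\ge\rho(G)^k\quad(k\ge1),\qquad\lim_{k\to\infty}\nu_k^{1/k}=r .
\]
\end{proposition}
\begin{proof}
\textbf{Step 1: the iterates of $K$ and $S$ are close.} Define maps $K^\pm:X\to X$, which need not be linear, by replacing $\Delta$ with $\bar\Delta M^\pm$ in $K$. Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:close}
V(K^\pm f)\le GV(f),\qquad\|K^\pm f-Sf\|_X\le c[f].
\end{equation}
For the second bound, go through the factors of $K^\pm$ from left to right, replacing $HJ$ and $M^\pm$ by the identity and $\Sigma$ by $G$. By parts (ii)--(iv) of the lemma, each replacement creates an error of $X$-norm at most $c[f]$. This error then passes only through bounded linear operators on $X$.

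Since $S$ is linear,
\[
(K^\pm)^kf-S^kf=\sum_{j=0}^{k-1}S^{k-1-j}(K^\pm-S)\big((K^\pm)^jf\big).
\]
The operator $K$ preserves the pointwise order of bounded signals. So \eqref{eq:sand} and induction give $(K^-)^kf\le K^kf\le(K^+)^kf$. With \eqref{eq:close}, we obtain for all $f\in X$
\begin{equation}\label{eq:key}
\|K^kf-S^kf\|_p\le\gamma_k[f],\qquad\gamma_k=c\sum_{j=0}^{k-1}\|S^{k-1-j}\|_X\|G^j\|,
\end{equation}
where $c$ does not depend on $k$. Taking $f=Hv$ and using Lemma~\ref{lem:var}(i) yields
\begin{equation}\label{eq:up}
\nu_k\le3\|S^k\|_X+2\gamma_k.
\end{equation}

\textbf{Step 2: long constant signals.} Let $G\xi=\rho(G)\xi$ with $\xi\ge0$ and $\|\xi\|_p=1$. For a positive integer $\theta$, let $f$ equal $\xi$ on $[0,\theta)$ and $0$ elsewhere. Then $f$ is in the range of $H$, $\|f\|_p=\theta^{1/p}$ and $[f]\le2$. Since $t\ge\bar\tau_i(t)\to\infty$, we have $S^kf=\rho(G)^k\xi$ on $[s_k,\theta)$ for some $s_k$ independent of $\theta$. Letting $\theta\to\infty$ gives $\|S^k\|_X\ge\rho(G)^k$ and, by \eqref{eq:key}, $\nu_k\ge\rho(G)^k$. In particular $r\ge\rho(G)$. So \eqref{eq:up} implies $\limsup_k\nu_k^{1/k}\le r$.

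\textbf{Step 3: a two-norm inequality.} Fix $k$ and write $f\in X$ as $HJf+(f-HJf)$. By Lemma~\ref{lem:var},
\[
\|Jf\|_p\le\|f\|_p+[f],\qquad[HJf]\le[f],\qquad\|f-HJf\|_X\le c[f].
\]
Applying \eqref{eq:key} to $HJf$, we find a constant $c_k$ such that
\[
\|S^kf\|_p\le\nu_k\|f\|_p+c_k[f].
\]
Iterating this $l$ times, with $[S^{kj}f]\le\|G^{kj}\|[f]$, gives
\[
\|S^{kl}\|_X\le\nu_k^l+c_k\sum_{j=0}^{l-1}\nu_k^{l-1-j}\|G^{kj}\|+\|G^{kl}\|.
\]
Taking $l$-th roots and letting $l\to\infty$, we get $r^k\le\max\{\nu_k,\rho(G)^k\}=\nu_k$.
\end{proof}

\subsection{The general criterion}

The third operator in Proposition~\ref{prop:comp} satisfies $K^kH=H\Gamma^k$. Hence $\Gamma$ is bounded on $\ell_p$, and
\begin{equation}\label{eq:rp}
r_p(G,h):=\rho(\Gamma)=r=\lim_{k\to\infty}\|(\Delta G)^kH\|^{1/k}=\inf_{k\ge1}\|(\Delta G)^kH\|^{1/k}.
\end{equation}
This holds for all admissible delays and every $G\ge0$, since $G$ is the static gain of $(A,E,C,F)=(-I,G,I,0)$.

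\begin{theorem}\label{th:main}
Under Assumption~\ref{ass}, the operator $\Delta\Sigma$ is bounded on $L_p$ and
\begin{equation}\label{eq:formula}
\rho(\Delta\Sigma)=\max\{\rho(\Delta F),\,r_p(G,h)\},
\end{equation}
where $\rho(\Delta\Sigma)$ and $\rho(\Delta F)$ are taken on $L_p$. The statements below are therefore equivalent:
\begin{enumerate}[(i)]
\item The interconnection \eqref{eq:lft} is $L_p$-stable.
\item $\rho(\Delta F)<1$ and $r_p(G,h)<1$.
\item $\rho(\Delta F)<1$ and $\|(\Delta G)^kH\|<1$ for some $k\ge1$.
\end{enumerate}
Moreover, $r_p(G,\tilde h)=r_p(G,h)$ for all delays $\tilde h_i$ such that the differences $\tilde h_i-h_i$ are bounded.
\end{theorem}
\begin{proof}
Let $u\in L_p$. The kernel of $\Sigma_0$ decays exponentially. So, for some $\alpha>0$, each component of $v:=(\Sigma_0u)^*$ is at most $c\sum_{l\le j}e^{-\alpha(j-l)}\|u\|_{L_p[l,l+1]}$ at the index $j$. Young's inequality gives $\|v\|_p\le c\|u\|_p$. Put $v'=(\bar\Delta M^+Hv)^*$. By \eqref{eq:sand} and Lemma~\ref{lem:var},
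\[
|\Delta\Sigma_0u|\le Hv',\qquad\|v'\|_p\le c\|u\|_p .
\]
Since $\Delta F$ is bounded by assumption, $K=\Delta\Sigma$ is bounded. By positivity, we also get $\|K^l\Delta\Sigma_0\|\le c\nu_l$ for all $l\ge0$, where $\nu_l=\|K^lH\|$. The identity
\[
K^k=(\Delta F)^k+\sum_{j=0}^{k-1}K^{k-1-j}\Delta\Sigma_0(\Delta F)^j
\]
and Proposition~\ref{prop:comp} then give the inequality ``$\le$'' in \eqref{eq:formula}. The reverse inequality follows from $0\le\Delta F\le K$ and $\|K^k\|\ge\nu_k\ge r^k$. The equivalences follow from Lemma~\ref{lem:pos} and \eqref{eq:rp}.

For the last claim, take $\bar\tau_i(t)=\sup_{s\le t}\max\{\tau_i(s),\tilde\tau_i(s)\}$. For large $d$, these functions satisfy \eqref{eq:env} for both families of delays. The two families thus share the same $S$ and the same $r$.
\end{proof}

\section{Stability of linear positive systems with discrete delays}\label{sec:ret}

In this section $A_0$ is Metzler and $A_1,\ldots,A_N$ are nonnegative. The system \eqref{eq:ret}, with zero initial history, is called $L_p$-stable if $u\mapsto x$ is bounded on $L_p$.

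\subsection{Stability analysis -- the general case}

\begin{proposition}\label{prop:lft}
Let the delays be admissible. The system \eqref{eq:ret} is $L_p$-stable if and only if $A_0$ is Hurwitz stable and \eqref{eq:lft} is $L_p$-stable for
\[
A=A_0,\quad E=[I\ \cdots\ I],\quad C=\col(A_1,\ldots,A_N),\quad F=0,\quad\Delta=\diag(T_1I,\ldots,T_NI).
\]
\end{proposition}
\begin{proof}
If $A_0$ is not Hurwitz stable, it has an eigenvector $\xi\ge0$ with a nonnegative eigenvalue. The input equal to $\xi$ on $[0,1)$ and to $0$ afterwards gives $x(t)\ge\xi$ for $t\ge1$, so $x\notin L_p$.

Now let $A_0$ be Hurwitz stable. The interconnection reads $w_i=A_iT_ix+u_i$ and $\dot x=A_0x+\sum_iw_i$. This is \eqref{eq:ret} with input $\sum_iu_i$, so its stability implies that of \eqref{eq:ret}. For the converse it is enough to consider $u_i\ge0$. Then $x\ge0$ and $\dot x\ge-\alpha x$, where $\alpha>0$ is such that $A_0+\alpha I\ge0$. Hence $x^*(j)\le e^{2\alpha}\inf_{[j+1,j+2)}x$. It follows that $\|T_ix\|_p\le\Lambda(\tau_i)^{1/p}e^{2\alpha}\|x\|_p$, which bounds $w$.
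\end{proof}

\begin{theorem}\label{th:ret}
Let the delays be admissible and let $A_0$ be Hurwitz stable. Put $G_i=-A_iA_0^{-1}$ and $W=\sum_{i=1}^NG_iT_i$. The statements below are equivalent:
\begin{enumerate}[(i)]
\item The system \eqref{eq:ret} is $L_p$-stable.
\item The operator $(JWHv)(j)=\sum_{i=1}^NG_iv(\lfloor j-h_i(j)\rfloor)$ has spectral radius less than one on $\ell_p$.
\item $\lim_k\|W^kH\|^{1/k}<1$.
\end{enumerate}
Their validity is unaffected by bounded changes in the delays.
\end{theorem}
\begin{proof}
In Proposition~\ref{prop:lft} we have $G=\col(G_1,\ldots,G_N)E$. Hence $E\Delta G=WE$, and
\[
E(\Delta G)^kH=W^kHE,\qquad E\Gamma^k=(JWH)^kE.
\]
The matrix $E$ has a right inverse, and $\|f\|_p\le\|Ef\|_p\le N\|f\|_p$ for $f\ge0$. The norm of a positive operator can be computed on nonnegative inputs. So the numbers in (ii) and (iii) are both equal to $r_p(G,h)$, and Theorem~\ref{th:main} applies.
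\end{proof}

\begin{remark}\label{rem:H2}
Condition (H2) costs nothing. Suppose that $h_i$ satisfies (H1) and $\tau_i(t)\to\infty$, but not (H2), and that $A_i\ne0$. With $\bar\tau_i(t)=\sup_{s\le t}\tau_i(s)$, the intervals $I_j=\bar\tau_i^{-1}[j,j+1)$, $j>d$, have unbounded lengths. Let $u$ be the vector of ones $\mathbf 1$ on $[j-d-1,j+1)$ and $0$ elsewhere. Then $x\ge c\mathbf 1$ on $[j-d,j+1)$, with $c>0$ independent of $j$. Hence $\dot x\ge-\alpha x+cA_i\mathbf 1$ on $I_j$, and the $L_p$-gain is infinite. Since $A_i\ne0$ means $G_i\ne0$, the static gains decide stability for all delays that satisfy (H1) and $\tau_i(t)\to\infty$.
\end{remark}

\subsection{Stability analysis -- the single delay case}

\begin{definition}
The dilation of an admissible delay is
\[
\kappa(h)=\lim_{k\to\infty}\Big(\sup_{j\in\mathbb Z_{\ge0}}\big|\tau^{-k}[j,j+1)\big|\Big)^{1/k}.
\]
\end{definition}

It is the rate at which repeated passages through the delay can lengthen a pulse of unit length. The supremum equals $\|T^kH\|^p$. So, by \eqref{eq:rp}, the limit exists and $\kappa(h)=r_1(1,h)\ge1$.

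\begin{theorem}\label{th:one}
Let $N=1$, let $h$ be admissible and put $\kappa=\kappa(h)$. The statements below are equivalent:
\begin{enumerate}[(i)]
\item The system \eqref{eq:ret} is $L_p$-stable.
\item $A_0$ is Hurwitz stable and $\rho(A_1A_0^{-1})<\kappa^{-1/p}$.
\item $A_0+\kappa^{1/p}A_1$ is Hurwitz stable.
\item Some vector $v>0$ satisfies $v^T(A_0+\kappa^{1/p}A_1)<0$.
\end{enumerate}
For $p=2$, one may add:
\begin{enumerate}
\item[(v)] Some diagonal $P,Q\succ0$ satisfy $A_0^TP+PA_0+Q+\kappa PA_1Q^{-1}A_1^TP\prec0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:lft}, (i) requires $A_0$ to be Hurwitz stable. In that case
\[
\|W^kHv\|_p^p=\sum_{j\ge0}|\tau^{-k}[j,j+1)|\,\|G_1^kv(j)\|_p^p.
\]
Thus $\|W^kH\|=\|G_1^k\|\,\|T^kH\|$, and Theorem~\ref{th:ret} shows that (i) and (ii) are equivalent. The other equivalences are the known ones for a Metzler matrix and a nonnegative matrix \cite{Mason}, \cite[Section 4.1]{Briat}, applied to the pair $(A_0,\kappa^{1/p}A_1)$.
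\end{proof}

An admissible delay is therefore harmless for all stable positive systems exactly when $\kappa(h)=1$, and this property does not depend on $p$. The dilation is invariant under bounded changes in $h$, which makes it easy to evaluate in several cases:
\begin{itemize}
\item If $h(t)-\eta t$ is bounded and $0\le\eta<1$, then $\kappa(h)=(1-\eta)^{-1}$.
\item If $h$ is admissible and has rate at most $\eta<1$ on some half-line $[t_0,\infty)$, then $\kappa(h)\le(1-\eta)^{-1}$. This recovers \eqref{eq:sg}. It also shows that $h(t)=t/\log(e+t)$ is harmless.
\end{itemize}
In contrast, the sawtooth delays below can grow arbitrarily slowly and still have $\kappa(h)>1$.

\subsection{Stability analysis -- the case of two sawtooth delays}

Let $0=t_0<t_1<\cdots$ be such that the lengths $\theta_j=t_{j+1}-t_j$ are nondecreasing, tend to infinity, and satisfy $\theta_{j+1}/\theta_j\to1$. One may take $t_j=j^2$. Put $\theta_{-1}=\theta_0$ and $t_{-1}=-\theta_0$. For $\eta\in(0,1)$, let
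\[
\lambda=1-\eta,\qquad\phi_1(s)=\lambda s,\qquad\phi_2(s)=\lambda s+\eta,
\]
and define two delays by
\begin{equation}\label{eq:saw}
\tau_i(t_j+s\theta_j)=t_{j-1}+\phi_i(s)\theta_{j-1},\qquad s\in[0,1),\quad j\ge0,\quad i=1,2 .
\end{equation}
On $[t_j,t_{j+1})$, both delays are at most $2\theta_j$ and have slope $1-\lambda\theta_{j-1}/\theta_j$, which tends to $\eta$. Their jumps are downward. Their rates are thus bounded by a number smaller than one, so they are admissible. We consider the scalar system
\begin{equation}\label{eq:two}
\dot x(t)=-ax(t)+b_1x(t-h_1(t))+b_2x(t-h_2(t))+u(t),
\end{equation}
with $a>0$, $b_1,b_2\ge0$ and $b:=b_1+b_2>0$.

Let $\xi_0,\xi_1,\ldots$ be independent random variables, equal to $0$ with probability $b_1/b$ and to $1$ otherwise. The Bernoulli convolution $\mu$ is the law of $\eta\sum_{l\ge0}\xi_l\lambda^l$, and $\mu_k$ is the law of $\eta\sum_{l<k}\xi_l\lambda^l$. For $q\in(1,\infty]$, let $\|\mu\|_{q,\delta}$ be the $\ell_q$-norm of the sequence of masses $\mu[n\delta,(n+1)\delta)$. The $L^q$-dimension of $\mu$ is
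\[
D_q(\mu)=\lim_{\delta\to0}\frac{\log\|\mu\|_{q,\delta}}{(1-1/q)\log\delta}.
\]
This limit is known to exist, and the next proof also shows it.

\begin{theorem}\label{th:two}
Let $1/p+1/q=1$. The system \eqref{eq:two} with the delays \eqref{eq:saw} is $L_p$-stable if and only if
\[
b_1+b_2<a\,(1-\eta)^{(1-D_q(\mu))/p}.
\]
\end{theorem}
\begin{proof}
Define $\Pi\varphi=(b_1\,\varphi\circ\phi_1+b_2\,\varphi\circ\phi_2)/b$ on $L_p[0,1)$. For a signal $f$, put $f_j(s)=f(t_j+s\theta_j)$. With $W=(b_1T_1+b_2T_2)/a$, we have
\[
\|f\|_p^p=\sum_{j\ge0}\theta_j\|f_j\|_p^p,\qquad(W^kf)_{j+k}=(b/a)^k\Pi^kf_j,
\]
and $(W^kf)_j=0$ for $j<k$. It follows that
\[
\|\Pi^k\|\le(a/b)^k\|W^kH\|\le\|\Pi^k\|\sup_{j\ge0}(\theta_{j+k}/\theta_j)^{1/p}.
\]
For the lower bound, recall that $\theta_{j+k}\ge\theta_j\to\infty$. Any continuous function on $[0,1]$ is therefore the $L_p$-limit, as $j\to\infty$, of functions $f_j$ with $f$ in the range of $H$ and supported in $[t_j,t_{j+1})$. Since $\theta_{j+1}/\theta_j\to1$, the supremum grows subexponentially in $k$. By Theorem~\ref{th:ret}, stability is equivalent to $b\rho(\Pi)<a$.

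To compute $\rho(\Pi)$, let $\delta=\lambda^k$ and $I_n=[n\delta,(n+1)\delta)$. Extend functions by zero outside $[0,1)$. We have $\Pi^k\varphi(s)=\int\varphi(\delta s+y)\,d\mu_k(y)$. The inequalities of Minkowski and H\"older give
\[
\|\Pi^k\varphi\|_p\le\delta^{-1/p}\sum_n\mu_k(I_n)\|\varphi\|_{L_p(I_n\cup I_{n+1})}\le2\delta^{-1/p}\|\mu_k\|_{q,\delta}\|\varphi\|_p .
\]
Conversely, choose $v\ge0$ with $\|v\|_p=1$ and $\sum_nv(n)\mu_k(I_n)=\|\mu_k\|_{q,\delta}$. Let $\varphi=\sum_nv(n)1_{I_n\cup I_{n+1}}$ on $[0,1)$. Then $\|\varphi\|_p\le2\delta^{1/p}$, while $\Pi^k\varphi\ge\|\mu_k\|_{q,\delta}$ on $[0,1)$.

The measure $\mu$ is the convolution of $\mu_k$ with a probability measure on $[0,\delta]$. So $\mu(I_n)\le\mu_k(I_{n-1}\cup I_n)$ and $\mu_k(I_n)\le\mu(I_n\cup I_{n+1})$. Altogether,
\[
\tfrac14\|\mu\|_{q,\lambda^k}\le\lambda^{k/p}\|\Pi^k\|\le4\|\mu\|_{q,\lambda^k}.
\]
Changing $\delta$ by a bounded factor changes $\|\mu\|_{q,\delta}$ by a bounded factor. Hence $D_q(\mu)$ exists and $\rho(\Pi)=\lambda^{(D_q(\mu)-1)/p}$.
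\end{proof}

If $b_1=0$ or $b_2=0$, then $\mu$ is a point mass. So $\kappa(h_1)=\kappa(h_2)=(1-\eta)^{-1}$, and each delay alone is as harmful as $\eta t$. Together they can be harmless. Recall that a Pisot number is a real algebraic integer larger than one whose other conjugates have modulus less than one.

\begin{corollary}\label{cor:arith}
Consider \eqref{eq:two} with the delays \eqref{eq:saw} and $b_1,b_2>0$. Let $1/p+1/q=1$.
\begin{enumerate}[(i)]
\item If $\eta$ is rational, the system is $L_p$-stable if and only if
\[
b_1+b_2<a\qquad\text{and}\qquad\|(b_1,b_2)\|_q<a(1-\eta)^{1/p}.
\]
If moreover $b_1=b_2$ and $\eta\le1/2$, this reduces to the delay-free condition $b_1+b_2<a$.
\item If $b_1=b_2$ and $(1-\eta)^{-1}$ is a Pisot number in $(1,2)$, then the stability threshold for $(b_1+b_2)/a$ is strictly less than one.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) We use the following result of Shmerkin \cite[Theorem 6.6]{Shmerkin}; see also \cite[Theorem 3.1]{Survey}. Suppose that, for some $\epsilon>0$ and infinitely many $k$, the $2^k$ sums $\eta\sum_{l<k}\xi_l\lambda^l$ with $\xi_l\in\{0,1\}$ are pairwise more than $\epsilon^k$ apart. Then, for $1<q<\infty$,
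\[
D_q(\mu)=\min\Big\{1,\ \frac{\log\big((b_1/b)^q+(b_2/b)^q\big)}{(q-1)\log\lambda}\Big\}.
\]
A nonzero polynomial with coefficients in $\{0,\pm1\}$ has no rational root in $(0,1)$. If $\lambda$ has denominator $n$, the sums are therefore at least $\eta n^{-k}$ apart, and the result applies. It can be written as
\[
\lambda^{D_q(\mu)/p}=\max\{\lambda^{1/p},\ \|(b_1,b_2)\|_q/b\}.
\]
This identity extends to $p=1$. Indeed, $\|\mu\|_{\infty,\delta}\le\|\mu\|_{q,\delta}\le(1+1/\delta)^{1/q}\|\mu\|_{\infty,\delta}$, so $D_q(\mu)\to D_\infty(\mu)$ as $q\to\infty$. Theorem~\ref{th:two} now gives the two conditions. For equal gains, $\|(b_1,b_2)\|_q=2^{-1/p}b$.

(ii) Let $\Ent$ denote the Shannon entropy of a discrete distribution. Garsia \cite{Garsia} proved that $\lim_k\Ent(\mu_k)/k<\log(1/\lambda)$ under the hypotheses of (ii). By Jensen's inequality, every probability vector $\pi$ satisfies $\|\pi\|_q\ge e^{-\Ent(\pi)/p}$. Grouping atoms does not increase the entropy. Hence $2\|\mu\|_{q,\lambda^k}\ge\|\mu_k\|_{q,\lambda^k}\ge e^{-\Ent(\mu_k)/p}$, which gives $D_q(\mu)<1$.
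\end{proof}

For the golden ratio $1/\lambda=(1+\sqrt5)/2$ and equal gains, it is known that $D_\infty(\mu)=\log2/\log(1/\lambda)-1/2$ \cite{LauNgai}. The $L_1$-threshold is then $2\lambda^{3/2}\approx0.972$. Thus
\[
\dot x(t)=-x(t)+0.49\,x(t-h_1(t))+0.49\,x(t-h_2(t))+u(t)
\]
is $L_1$-stable for every rational $\eta\le1/2$, but not for $\eta=(3-\sqrt5)/2\approx0.382$. In particular, no condition in terms of the individual dilations $\kappa(h_i)$ can extend Theorem~\ref{th:one} to several delays: for $\eta=1/2$, the same system with the pair $(h_1,h_1)$ is not $L_1$-stable.

\subsection{Stability analysis -- the case of rates larger than one}

By Theorem~\ref{th:ret} and Remark~\ref{rem:H2}, the static gain decides stability for every delay of rate at most one with $\tau(t)\to\infty$. The value one cannot be increased.

\begin{theorem}\label{th:sharp}
For every $\eta>1$, there is a delay of rate at most $\eta$ such that $\tau(t)\to\infty$, (H2) holds, $T$ is bounded on every $L_p$, and the following is true. For all $p\in[1,\infty)$ and $8^{-1/p}<b<7^{-1/p}$, the system
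\[
\dot x(t)=-ax(t)+ab\,x(t-h(t))+u(t),
\]
whose static gain $G_1=b$ does not depend on $a$, is $L_p$-stable for $a=1/32$ and is not $L_p$-stable for any sufficiently large $a$.
\end{theorem}
\begin{proof}
\textbf{Construction.} Let $m=32$. Choose positive integers $n$ and $\beta$ such that $1+1/n\le\eta$ and $e^{-\beta/m}\le\delta:=1/(2mn)$. A \emph{cell} is an interval $[i,i+1)$ with $i\in\mathbb Z_{\ge0}$. A cell \emph{reads} another one if $\tau$ maps it affinely and increasingly onto the second half of the other. Divide $\mathbb R_{\ge0}$ into consecutive zones $Y_0,Z_0,Y_1,Z_1,\ldots$ as follows:
\begin{itemize}
\item $Y_j$ consists of a \emph{head} of $m\beta$ cells, followed by a \emph{body} of $m2^j$ cells numbered from $0$.
\item $Z_j$ consists of a head of $m\beta$ cells, followed by $2m$ repetitions of a \emph{rewind} of $n|Y_j|$ cells and a \emph{sweep} of $\beta+2^j$ cells. The last $2^j$ cells of a sweep form its \emph{tail}.
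\end{itemize}
Put $\tau(t)=t-|Y_0|$ on $Y_0$, and define $\tau$ elsewhere by four rules:
\begin{itemize}
\item The cells of a head read, in order, those of the head of the preceding zone.
\item On a rewind of $Z_j$, $\tau$ decreases with slope $-1/n$ from the right end of $Y_j$ to its left end.
\item The cells of a sweep of $Z_j$ read, in order, every $m$-th cell of $Y_j$, starting with the first. The tail thus reads the body cells $0,m,2m,\ldots$
\item The body cells of $Y_{j+1}$ read, in order, the $2m\cdot2^j$ tail cells of $Z_j$.
\end{itemize}
All jumps of $\tau$ are upward and all its slopes are at least $-1/n$, so $h$ has rate at most $\eta$. Clearly $t\ge\tau(t)\to\infty$. The image of the Lebesgue measure under $\tau$ has density at most $2+2mn+4m$. So (H2) holds and $T$ is bounded.

Let $R_a$ be the convolution with $ae^{-at}$, and let $K_a=TR_a$. The signal $w=ab\,Tx+u$ satisfies $x=a^{-1}R_aw$ and $w=bK_aw+u$. By Lemma~\ref{lem:pos}, the system is $L_p$-stable if and only if $b\rho(K_a)<1$.

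\textbf{Large $a$.} Two readings lead from the body cell $i$ of $Y_{j+1}$ to the body cell $mi\bmod m2^j$ of $Y_j$. Given $k\ge1$, take $j=5(k-1)$, so that $m2^j=m^k$. Then $2k$ readings lead from each of the $64^k$ body cells of $Y_{j+k}$ to the body cell $0$ of $Y_j$. If a nonnegative signal $f$ is at least $1$ on a cell, then $K_af\ge1-e^{-a/2}$ on every cell that reads it. Therefore $\|K_a^{2k}\|\ge(1-e^{-a/2})^{2k}64^{k/p}$. So $\rho(K_a)\ge(1-e^{-a/2})8^{1/p}$, which exceeds $1/b$ for large $a$.

\textbf{The value $a=1/m$.} Let $\omega=\delta$ on the rewinds and $\omega=1$ elsewhere. Let $\psi$ be the image of the measure $\omega(t)dt$ under $\tau$. A cell of $Y_j$ receives mass at most $1$ from a head and mass $2mn\delta=1$ from the rewinds. It receives an additional mass $2m$ if the sweeps read it. A cell of $Z_j$ receives mass at most $1$. Any $m$ consecutive cells therefore have mass at most $4m$. For $s\ge0$, this gives
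\[
\Psi(s):=\int_{[s,\infty)}ae^{-a(t-s)}d\psi(t)\le\frac{4e^{1/m}}{1-e^{-1}}<7 .
\]
The rewinds and the first $\beta$ cells of the sweeps receive no mass. So, for $s$ in a rewind, $\Psi(s)=e^{-\beta/m}\Psi(s+\beta)\le7\delta$. Thus $\Psi\le7\omega$ on $\mathbb R_{\ge0}$. By Jensen's inequality and Fubini's theorem,
\[
\int|K_af|^p\omega\,dt\le\int R_a(|f|^p)\,d\psi=\int|f|^p\Psi\,ds\le7\int|f|^p\omega\,ds .
\]
Since $\delta\le\omega\le1$, we conclude that $\rho(K_a)\le7^{1/p}<1/b$.
\end{proof}

\section{Stability of linear positive coupled differential-difference and neutral systems}\label{sec:neutral}

When $F\ne0$, the system \eqref{eq:lft} is a coupled differential-difference equation \cite{ShenZheng,Briat}. Pulses of arbitrarily small length now circulate without being smoothed. For a delay of rate at most $\eta<1$, we therefore introduce
\[
\kappa_0(h)=\lim_{k\to\infty}\Big(\sup_I\frac{|\tau^{-k}(I)|}{|I|}\Big)^{1/k},
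\]
where $I$ ranges over the bounded intervals of positive length in $\mathbb R_{\ge0}$. The supremum equals $\|T^k\|^p$. So the limit exists, and $\kappa(h)\le\kappa_0(h)\le(1-\eta)^{-1}$. The two numbers can differ: $h(t)=1+\eta(t-\lfloor t\rfloor)$ has $\kappa=1$ and $\kappa_0=(1-\eta)^{-1}$.

\begin{theorem}\label{th:neutral}
Let $h$ be bounded away from zero and have rate at most $\eta<1$.
\begin{enumerate}[(i)]
\item Let $A$ be Metzler and Hurwitz stable, and let $E,C,F$ be nonnegative. The system \eqref{eq:lft}, with the delay $h$ in every channel, is $L_p$-stable if and only if
\[
\rho(F)<\kappa_0(h)^{-1/p}\qquad\text{and}\qquad\rho(F-CA^{-1}E)<\kappa(h)^{-1/p}.
\]
\item Let $A_0$ be Metzler and Hurwitz stable, and let $A_n$ and $A_nA_0+A_r$ be nonnegative, as in \cite{Ebihara,Briat}. For the neutral system
\[
\dot x(t)=A_0x(t)+A_rx(t-h(t))+A_n\dot x(t-h(t))+u(t)
\]
with zero initial history, the map $u\mapsto(x,\dot x)$ is bounded on $L_p$ if and only if
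\[
\rho(A_n)<\kappa_0(h)^{-1/p}\qquad\text{and}\qquad\rho(A_rA_0^{-1})<\kappa(h)^{-1/p}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The operator $\Delta=TI$ commutes with constant matrices. As in the proof of Theorem~\ref{th:one}, $\|(\Delta F)^k\|=\|F^k\|\,\|T^k\|$ and $\|(\Delta G)^kH\|=\|G^k\|\,\|T^kH\|$. Theorem~\ref{th:main} gives the result.

(ii) We use the realization from \cite{Briat}: $A=A_0$, $E=I$, $C=A_nA_0+A_r$ and $F=A_n$. Then $w=\dot x-A_0x$, $z=A_rx+A_n\dot x$ and $G=-A_rA_0^{-1}$. Since $A_0$ is Hurwitz stable, $\|w\|_p$ is equivalent to $\|x\|_p+\|\dot x\|_p$. So (i) applies.
\end{proof}

\section{Conclusion}

For admissible delays, the $L_p$-stability of a retarded positive system with a stable undelayed part is decided by its static gains and by the large-scale behavior of the delays. One delay enters through a single number, whereas two delays can already produce a margin that depends on the arithmetic of their slope. The reduction to static gains fails as soon as the rate is allowed to exceed one.

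These results say when the $L_p$-gain is finite, but they do not give its value. Computing that value for a prescribed delay, and describing the harmless delays that violate (H1), are left open.

\end{document}
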